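# Limits of Multiple Choice Reformulations for Knapsack Problems with Setups

Claude

*Autonomous unpublished manuscript*

**Abstract**

A knapsack problem with setups, with $n$ classes, $N$ items and capacity $W$, can be converted into a multiple choice knapsack problem of pseudo-polynomial size. Michel, Perrot and Vanderbeck gave reformulations of polynomial size, but only for the LP relaxation. We ask whether an exact conversion can have polynomial size and a capacity polynomial in $N$ and $W$. With one item per class it can: capacity $(W+1)^{1+\varepsilon}$ suffices for any fixed $\varepsilon>0$.

For the multiple-class binary model we prove that it cannot, under the following restrictions. The conversion reads the objective through sign tests of affine functions, all but a few of which involve at most $r$ classes, and it outputs profits that are affine in the objective. For fixed $r$ and $\varepsilon$, there are instances with $N\le W^\varepsilon$ on which every such conversion has size above $W^{(1-\varepsilon)/r}$ or a capacity exponential in a power of $W$. For $r=1$, this matches the conversion of Chajakis and Guignard up to a factor $O(W^{2\varepsilon})$. With class bounds, such conversions of polynomial size can be forced to use a capacity of $\Omega(n\log W/\log^2N)$ bits, which nearly matches constraint aggregation. No complexity hypothesis is used.

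**Keywords:** Knapsack problem, setup, multiple choice knapsack, reformulation, aggregation, lower bound.

---

In the Multiple-class Binary Knapsack problem with Setups (MBKS) of Michel, Perrot and Vanderbeck [9], $N$ items are divided into $n$ classes. Opening class $i$ costs $f_i$ and uses $s_i$ units of the capacity $W$. Item $(i,j)$ earns $p_{ij}$, and its weight is its multiplicity $m_{ij}$ times the class weight $w_i$. The model reads

$$
\begin{aligned}
\max\quad&\sum_i\Big(\sum_j p_{ij}x_{ij}-f_iy_i\Big)\\
\text{[MBKS]}\qquad\text{s.t.}\quad&\sum_i\Big(w_i\sum_j m_{ij}x_{ij}+s_iy_i\Big)\le W\\
&a_iy_i\le\sum_j m_{ij}x_{ij}\le b_iy_i&&\text{for all }i\\
&x_{ij}\le y_i,\quad x_{ij},y_i\in\{0,1\}&&\text{for all }i,j.
\end{aligned}
$$

In the integer knapsack problem with setups, a class has one item, which may be taken several times:

$$
\text{[IKS]}\quad\max\Big\{\sum_i(p_ix_i-f_iy_i):\ \sum_i(w_ix_i+s_iy_i)\le W,\ \ a_iy_i\le x_i\le b_iy_i,\ \ x_i\in\mathbb N,\ y_i\in\{0,1\}\Big\}.
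$$

Model CKS is the version of IKS with continuous $x_i$. We call $(p,f)$ the *prices* and everything else the *constraint data*. The constraint data are non-negative integers, with $W\ge2$, item weights between $1$ and $W$, and $a_i\le b_i\le W$. Logarithms are in base 2.

A multiple choice knapsack problem (MCKP) consists of *groups* of *options*. Each option has a non-negative integer weight and a profit. A *selection* takes one option from each group. It is feasible if its weight is at most the *capacity* $C$, and one seeks a feasible selection of largest profit. The *size* $S$ is the total number of options.

For given constraint data, a *conversion* associates an MCKP with each vector of non-negative prices, so that the two optimal values agree. Our lower bounds rest on two assumptions.

**Assumption 1 (restrictive)** *The conversion is a finite decision tree. Each inner node tests the sign of an affine function of the prices. Each leaf holds an MCKP whose groups, weights and capacity are fixed, and whose option profits are affine functions of the prices.*

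**Assumption 2 (restrictive)** *On each path of the tree, all but at most $q$ tests involve the prices of at most $r$ classes.*

We then speak of an *$(r,q)$-conversion*, and $S$ and $C$ denote the largest size and capacity at a leaf. The tree may depend on the constraint data in any way, and no running time is charged. An option may mix the prices of all classes and need not stand for a partial solution.

Any dynamic program or dominance test within a class is allowed with $r=1$. Sorting items by profit-to-weight ratio, and hence a greedy LP solution, is allowed with $r=2$. With $r=3$ one can also sort reduced costs, and then compare them all with a duality gap using $q=O(\log N)$ further tests. Some limit on the tests is necessary: polynomially many unrestricted tests identify an optimal solution of MBKS by point location [8], after which one option is enough.

Two exact conversions are classical. Chajakis and Guignard [4] replace each class by a group that lists its best solution for every capacity consumption. In [9] this is adapted to CKS, IKS and MBKS and serves as the numerical benchmark. It is a $(1,0)$-conversion with
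$$S\le n(W+2),\qquad C=W.\tag{1}$$
Alternatively, one can aggregate the class constraints into the knapsack constraint, as in Bradley [3]. We recall in Section 1.1 that this gives a $(1,0)$-conversion with
$$S=O(N+n\log W),\qquad \log C=O(n\log(NW)).\tag{2}$$
Thus the first conversion has pseudo-polynomial size, and the second loses the pseudo-polynomial running time of dynamic programming. The compact reformulations of [9] have neither drawback, but, as is stressed there, their integer versions are not equivalent to the original models.

We know of no earlier lower bound for this trade-off. Lower bounds for formulations of knapsack problems count inequalities [11] or integer variables [12]. They do not apply when the target is itself a knapsack problem. Reductions that preserve the bit length of the capacity up to a polynomial are studied by Włodarczyk [13], whose hardness results depend on a conjecture about short certificates. Abboud et al. [1] give conditional time bounds for collections of independent subset sum instances, which MBKS can express.

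This paper shows that IKS has a conversion of polynomial size and almost unchanged capacity (Proposition 1). For MBKS, the exponent of $W$ in (1) cannot be lowered with $r=1$ and small $q$ unless the capacity becomes exponential. For each fixed $r$, a power of $W$ remains necessary (Proposition 2). Setup costs alone cause this. A superpolynomial bound also holds for the classes of binary digits that arise in cutting stock (Proposition 3). With class bounds, the number of bits in (2) is nearly optimal among $(r,n)$-conversions of polynomial size (Proposition 4).

## 1 The integer knapsack problem with setups

### 1.1 Aggregation of side constraints

We use constraint aggregation [3] in the following form.

**Observation 1** *Consider a feasible MCKP with capacity $W$ and $E$ additional equations $\sum_{o\in\sigma}g_e(o)=0$, $e=0,\dots,E-1$, on the selection $\sigma$. Suppose that the $g_e(o)$ are integers and that, for an integer $R\ge2$ and every $e$,*
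$$\sum_{\text{groups}}\ \max_{o\text{ in the group}}|g_e(o)|\le R-1 .$$
*Then the weights and profits can be changed to give an MCKP without additional equations, with the same optimal selections and value, and with $C<(W+1)R^E$.*

**Proof:** Let $G(o)=\sum_eR^eg_e(o)$ and $G(\sigma)=\sum_{o\in\sigma}G(o)$. Every left-hand side is smaller than $R$ in absolute value, so $G(\sigma)=0$ exactly when all the equations hold.

Add $(W+1)G(o)$ to the weight of $o$ and $M\,G(o)$ to its profit, where $M$ exceeds twice the absolute profit of every selection. A selection with $G(\sigma)\ge1$ becomes infeasible. One with $G(\sigma)\le-1$ is not optimal. The others keep their weight and profit.

To make the weights non-negative, add $(W+1)\max_o|G(o)|$ to all weights of each group, the maximum being taken over that group, and increase the capacity accordingly. The capacity grows by at most $(W+1)(R^E-1)$. ∎

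In our uses, $M$ can be $1$ plus a fixed multiple of the sum of the absolute prices. This is affine once the sign of each price has been tested.

To obtain (2), use a group of two options for each variable of MBKS, and impose
$$\sum_jm_{ij}x_{ij}+\text{slack}_i=b_iy_i\qquad\text{for all }i.$$
The slack ranges over $\{0,\dots,b_i-a_i\}$ and is written with $O(\log W)$ binary variables. These equations imply the class bounds and $x_{ij}\le y_i$. Observation 1 applies with $E=n$ and $R=(N+2)W+1$.

### 1.2 A property of optimal solutions

Conversion (2) spends one equation on each class. In IKS, only a few classes need one. Given an integer $L\ge1$, call class $i$ *deep* in a solution if $y_i=1$ and $a_i+L\le x_i\le b_i-L$. The exchange argument of Gomory [7] and of Eisenbrand and Shmonin [6] bounds the number of deep classes.

**Observation 2** *IKS has an optimal solution whose set $D$ of deep classes satisfies*
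$$(L+1)^{|D|}\le 1+L\sum_{i\in D}w_i\le W+1 .$$

**Proof:** Fix an optimal $y$ and take the lexicographically largest optimal $x$ for it. The second inequality holds because $x_i\ge L$ on $D$. If the first fails, two distinct vectors $z,z'\in\{0,\dots,L\}^D$ have the same weight. Both solutions $x\pm(z-z')$ are then feasible. Their average is $x$, so both are optimal, and one of them is lexicographically larger than $x$. ∎

### 1.3 A conversion of polynomial size

Let $\nu=\lfloor\log(W+1)/\log(L+1)\rfloor$ and $K=\lceil\log(W+1)\rceil$. We provide $\nu$ *slots*, each of which can hold the binary expansion of one class. For each $i$, choose non-negative integers $m_{i1},\dots,m_{iK}$ whose subset sums are exactly $0,\dots,b_i-a_i$. The usual 0-1 transformation, padded with zeros, has this property. There are two kinds of groups.

- The group of class $i$ has an option for closing the class and an option for each of the at most $2L$ values of $x_i$ that are not deep. For each slot, it also has an option that opens the class with $x_i=a_i$ and assigns it to that slot.
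- Each slot has $K$ digit groups. Group $l$ has an empty option with *name* $0$. For each class $i\in\{1,\dots,n\}$ it has two options with name $i$, which add $0$ or $m_{il}$ to $x_i$.

Every option carries the weight and profit of what it contributes to $(x,y)$.

Consider a slot. Let $I$ be the set of classes assigned to it, and let $i_1,\dots,i_K$ be the names selected in its digit groups. We impose
$$\sum_l i_l=K\sum_{i\in I}i,\qquad\sum_l i_l^2=K\sum_{i\in I}i^2 .\tag{3}$$
This use of convexity goes back to Behrend [2]. A similar device selects one subset sum instance among many in [1].

The Cauchy–Schwarz inequality $(\sum_l i_l)^2\le K\sum_l i_l^2$ and (3) give $(\sum_{i\in I}i)^2\le\sum_{i\in I}i^2$. Hence $|I|\le1$ and equality holds, so all names are equal. Either the slot is empty, or it holds one class and all its digits belong to that class.

Every feasible selection satisfying (3) therefore describes a solution of IKS with the same profit. Conversely, every solution with at most $\nu$ deep classes is described in this way, and Observation 2 shows that one of these is optimal. There are at most $n(2L+\nu+1)+\nu K(2n+1)$ options. Observation 1 removes the $2\nu$ equations with $R=2Kn^3+1$. This proves the following.

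**Proposition 1** *For every integer $L\ge1$, IKS has a $(1,0)$-conversion, computable in time polynomial in $L$ and the input length, with*
$$S=O(nL+n\log^2W),\qquad C<(W+1)^{1+2\log R/\log(L+1)},$$
*where $R=2n^3\lceil\log(W+1)\rceil+1$. For fixed $\varepsilon>0$, the choice $L=\lceil R^{2/\varepsilon}\rceil$ gives a size polynomial in $n$ and $\log W$, and $C<(W+1)^{1+\varepsilon}$.*

Model CKS is converted in [9] when the data are integer and $w_i=1$. It then has an integer optimal solution, and Observation 2 with $L=1$ gives $|D|\le1$. One slot suffices, so $S=O(n\log W)$ and $C=O(n^6W\log^2W)$.

## 2 The multiple-class binary knapsack with setups

We first build instances in which the classes behave independently, while tests on $r$ classes reveal nothing about the optimal solution. We then show that an MCKP with few options needs a large capacity to keep these classes independent.

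### 2.1 A family of instances

Fix positive integers $n,k,u,r$. From now on, $n$ counts the *main* classes, and there are also $kr$ *filler* classes.

All main classes follow one *pattern*. A pattern consists of class bounds $a,b$, a setup cost $f\ge0$ and a list of items. Each item has a non-zero *content* $c=(c_0,\dots,c_{k-1})\in\mathbb N^k$ and a real *discount*. The contents of all items add up to at most $u$ in each coordinate.

Let $Q$ be the smallest power of two with $Q\ge2(un^r+1)$, and set
$$U=Q/2-1,\qquad W=U\sum_{e=0}^{kr-1}Q^e .$$
Main class $i\in\{1,\dots,n\}$ has $s_i=0$. Its class weight, and the multiplicity of an item with content $c$, are
$$w_i=\sum_{\alpha=0}^{r-1}i^\alpha Q^\alpha,\qquad m(c)=\sum_{j=0}^{k-1}c_jQ^{rj}.$$
In base $Q$, this item puts a *load* $c_ji^\alpha$ on digit $rj+\alpha$. Together, the main classes put a load of at most $un^r\le U$ on each digit.

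Filler class $e\in\{0,\dots,kr-1\}$ has class weight $Q^e$, multiplicities $1,2,4,\dots,Q/4$, bounds $0$ and $U$, and no setup cost or setup weight. It can put any load from $0$ to $U$ on digit $e$. Total loads are at most $2U<Q$, so there are no carries.

The prices depend on $\lambda\in\mathbb R^{kr}$ and on $t=(t_1,\dots,t_n)$, with $t_i\in\mathbb R^k$, in the open box $T=(-1,2u+1)^{nk}$. An item of multiplicity $m$ in filler class $e$ earns $m\lambda_e$. An item of content $c$ in main class $i$ earns
$$\sum_jc_j(\mu_{ij}+t_{ij})-\text{its discount},\qquad\text{where }\ \mu_{ij}=\sum_\alpha i^\alpha\lambda_{rj+\alpha}.$$

The *state* of a main class is the total content $z\in\{0,\dots,u\}^k$ of its selected items. For each state allowed by the class constraints, let $d(z)$ be the least sum of discounts and setup cost that achieves it. For $\tau\in\mathbb R^k$, define
$$\ell_z(\tau)=\tau\cdot z-d(z),\qquad H(\tau)=\max_z\ell_z(\tau).$$

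**Observation 3** *For every $(r,q)$-conversion of these constraint data, one can fix $\lambda$ so that the following hold.*

*(i) For all $t\in T$, the prices are non-negative and the optimal value is*
$$\mathrm{OPT}(t)=U\sum_e\lambda_e+\sum_{i=1}^nH(t_i).\tag{4}$$

*(ii) Apart from finitely many hyperplanes, $T$ is covered by at most $2^q$ disjoint open convex sets, called cells, each of which leads to a single leaf.*

**Proof:** Take $\lambda$ in the open cone defined by $\lambda_0>0$ and $\lambda_{e+1}>Q\lambda_e$. The profit of a solution is $\sum_e\lambda_e\,\mathrm{load}_e$ plus a term that is bounded over $T$ independently of $\lambda$.

Suppose that the loads of a feasible solution are not all equal to $U$. At the highest digit $e$ where the load differs from $U$, it is smaller than $U$. So $\sum_{e'}\lambda_{e'}\mathrm{load}_{e'}$ falls short of $U\sum_{e'}\lambda_{e'}$ by at least
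$$\lambda_e-U\sum_{e'<e}\lambda_{e'}\ \ge\ \lambda_e\Big(1-\frac U{Q-1}\Big)\ >\ \frac{\lambda_0}2 .$$
On the other hand, the fillers can complete any states of the main classes to loads that all equal $U$. Hence (4) holds when $\lambda_0$ is large. The prices are then also non-negative, which gives (i).

Now consider a test involving at most $r$ classes. It is an affine function of the quantities $\mu_{ij}+t_{ij}$ of its main classes and the quantities $\lambda_e$ of its filler classes. We claim that these $\mu_{ij}$ and $\lambda_e$ are linearly independent forms in $\lambda$.

It suffices to check each block $(\lambda_{rj},\dots,\lambda_{rj+r-1})$. In a block we have $h$ vectors $(1,i,\dots,i^{r-1})$, for distinct $i>0$, and at most $r-h$ distinct unit vectors. Choose $h$ coordinates not used by the unit vectors. The resulting minor $(i^\alpha)$ is non-zero, since by Descartes' rule a non-zero polynomial with at most $h$ terms has fewer than $h$ positive roots. This proves the claim.

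So each such test is either constant in $(\lambda,t)$ or has a non-zero linear part in $\lambda$. Choose a point of the cone at which none of these finitely many non-zero linear parts vanishes, and let $\lambda$ be a large multiple of it. Then (i) holds, and every test on at most $r$ classes has a constant outcome on $T$.

Each test whose outcome still varies vanishes only on a hyperplane. Off these hyperplanes, a path has at most $q$ two-way branchings, so at most $2^q$ leaves are reached. The points of $T$ that reach one of these leaves are described by strict affine inequalities. This gives (ii). ∎

### 2.2 Exchanges between optimal selections

We need sets of states that can be tied two at a time. A *fan* is a set $\Phi$ of states, with an injective affine map $\tau_z:(0,1)^k\to(-1,2u+1)^k$ for each $z\in\Phi$, having the following property. For all $\xi\in(0,1)^k$ and all $z,z'\in\Phi$, the states that attain the maximum defining $H$ at
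$$\tfrac12\big(\tau_z(\xi)+\tau_{z'}(\xi)\big)$$
are exactly $z$ and $z'$. The case $z=z'$ says that $z$ is the only best state at $\tau_z(\xi)$.

Consider this experiment. Independently for each main class $i$, draw a fan $\Phi_i$ from a finite collection, and then draw $z_i$ and $z'_i$ independently and uniformly from $\Phi_i$. Write $\mathbf z=(z_1,\dots,z_n)$ and $\mathbf z'=(z'_1,\dots,z'_n)$. All our lower bounds come from the next statement.

**Observation 4** *Let $X$ be a set of states, and let $Y\subseteq\{1,\dots,n\}$ be determined by $(\mathbf z,\mathbf z')$. Suppose that, given $\mathbf z'$ and $Y$, the vector $(z_i)_{i\in Y}$ is uniform on $X^Y$. Consider an $(r,q)$-conversion for which*
$$\gamma=\frac{\log|X|}{\log\big(2(u+1)S\big)}-1\tag{5}$$
*is non-negative. Then*
$$\frac1{C+1}\le2^{2q+1}\,\mathbb E\big[2^{-\gamma|Y|}\big].\tag{6}$$

**Proof:** Fix $\lambda$ and the cells as in Observation 3. There are finitely many choices of fans and states. We can therefore fix $\xi_1,\dots,\xi_n\in(0,1)^k$ so that, for every such choice, the point
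$$t(\mathbf z)=\big(\tau_{z_1}(\xi_1),\dots,\tau_{z_n}(\xi_n)\big)$$
lies in a cell. Here $\tau_{z_i}$ is the map of the fan $\Phi_i$.

*Representatives.* Let $L_{\mathbf z}(t)=U\sum_e\lambda_e+\sum_i\ell_{z_i}(t_i)$. In the MCKP of a cell $P$, the profit of each selection is an affine function of $t$. Whenever some feasible selection has profit function $L_{\mathbf z}$, fix one and call it $\sigma(P,\mathbf z)$. This choice does not depend on the fans.

Such a selection exists if $t(\mathbf z)\in P$. Indeed, $\mathrm{OPT}=L_{\mathbf z}$ near $t(\mathbf z)$. The profit function of a selection that is optimal at $t(\mathbf z)$ is thus at most $L_{\mathbf z}$ in a neighborhood of that point, with equality at the point. The two affine functions must coincide.

*Colors.* For each cell $P$, draw a uniformly random set $B_P$ of its groups, independently of everything else. The *color* of $\mathbf z$ consists of the cell $P$ containing $t(\mathbf z)$ and the weight of $\sigma(P,\mathbf z)$ on the groups of $B_P$. There are at most $2^q(C+1)$ colors. Given the fans and the sets $B_P$, the vectors $\mathbf z$ and $\mathbf z'$ are independent and identically distributed. Hence
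$$\Pr[\text{equal colors}]\ge\frac1{2^q(C+1)}.\tag{7}$$

*Exchange.* Suppose that $t(\mathbf z)$ and $t(\mathbf z')$ lie in the same cell $P$. Write $\sigma=\sigma(P,\mathbf z)$, $\sigma'=\sigma(P,\mathbf z')$ and $B=B_P$. Let $v(o)\in\mathbb R^{nk}$ be the gradient of the profit of option $o$, and put $\Delta_g=v(\sigma_g)-v(\sigma'_g)$ for each group $g$. Then
$$\sum_g\Delta_g=\mathbf z-\mathbf z'.\tag{8}$$

If the colors are equal, exchanging the options of $\sigma$ and $\sigma'$ on $B$ changes neither total weight. We obtain two feasible selections with profits $L_{\mathbf z'}+F$ and $L_{\mathbf z}-F$, where $F$ is affine with gradient $\Delta_B=\sum_{g\in B}\Delta_g$.

The midpoint $\bar t$ of $t(\mathbf z)$ and $t(\mathbf z')$ lies in $P$. By the fan property, $L_{\mathbf z}(\bar t)=L_{\mathbf z'}(\bar t)=\mathrm{OPT}(\bar t)$. Neither new selection can exceed the optimum, so $F(\bar t)=0$.

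Let $\eta\in\mathbb R^{nk}$ be small, with $\eta_i\cdot(z_i-z_i')=0$ for all $i$. At $\bar t\pm\eta$, the states $z_i$ and $z_i'$ remain tied and best in each class, so $\mathrm{OPT}=L_{\mathbf z'}$ there. It follows that $F(\bar t\pm\eta)\le0$, and hence $\Delta_B\cdot\eta=0$. Therefore
$$\text{equal colors imply that block $i$ of $\Delta_B$ is a multiple of $z_i-z_i'$, for all $i$.}\tag{9}$$

When the two cells agree, let $V$ be the span of the vectors $\Delta_g$ restricted to the blocks in $Y$. This space does not depend on $B$. We distinguish two cases.

*Case 1: $\dim V\ge(1+\gamma)|Y|$.* By (9), equal colors require the restriction of $\Delta_B$ to lie in a subspace of dimension at most $|Y|$ that does not depend on $B$. There are at least $\gamma|Y|$ groups whose restricted vectors $\Delta_g$ are linearly independent modulo that subspace. Fix which of the other groups belong to $B$. At most one choice for the independent groups then satisfies (9). So this case contributes at most $\mathbb E[2^{-\gamma|Y|}]$ to the probability of equal colors.

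*Case 2: $\dim V<(1+\gamma)|Y|$.* Fix $\mathbf z'$ and $Y$, and let $\rho=\lfloor(1+\gamma)|Y|\rfloor$. We count the values of $(z_i)_{i\in Y}$ for which this case can occur.

There are at most $2^q$ choices of $P$, and $P$ determines $\sigma'$. The option $\sigma_g$ then determines $\Delta_g$. So $V$ is determined by a list of $\rho$ options, padded if necessary with options of $\sigma'$. This leaves at most $S^\rho$ possibilities for $V$ per cell.

By (8), $(z_i)_{i\in Y}$ lies in $(z_i')_{i\in Y}+V$. A suitable set of at most $\rho$ coordinates determines a point of this affine space. As in Odlyzko [10], the space therefore contains at most $(u+1)^\rho$ points with entries in $\{0,\dots,u\}$. By (5), the number of values is at most
$$2^q\big((u+1)S\big)^{(1+\gamma)|Y|}=2^q\,2^{-(1+\gamma)|Y|}\,|X|^{|Y|}.$$
Since $(z_i)_{i\in Y}$ is uniform on $X^Y$, this case contributes at most $2^q\,\mathbb E[2^{-\gamma|Y|}]$.

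Adding the two contributions and comparing with (7) gives (6). ∎

### 2.3 The size of a conversion

Setup costs produce fans. Take the pattern that has, for each coordinate $j$, $u$ items whose content is the $j$-th unit vector, with discounts $1,3,\dots,2u-1$. Set $a=0$ and let $b$ be the total multiplicity, so that the class bounds do not bind.

The non-zero vectors of $\{0,\dots,u\}^k$ have squared norms between $1$ and $ku^2$. Let the setup cost $f$ be the most frequent of these values, and let $X$ be the set of vectors with squared norm $f$. Then
$$|X|\ge\frac{(u+1)^k-1}{ku^2}.\tag{10}$$
We have $\ell_0=0$, and $\ell_z(\tau)=\tau\cdot z-\|z\|^2-f$ for $z\ne0$. For $x\in X$, $\eta\in(-1,1)^k$ and $z\neq0$, this gives
$$\ell_z(2x+\eta)=\eta\cdot x-\sum_j\Big((z_j-x_j)^2-\eta_j(z_j-x_j)\Big).$$
A term of the sum is positive unless $z_j=x_j$. So at $2x+\eta$ the best non-zero state is $x$ alone, with value $\eta\cdot x$. Hence $\{0,x\}$ is a fan, with $\tau_x(\xi)=2x+\xi$ and $\tau_0(\xi)=2x-\xi$.

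Draw $\Phi_i=\{0,x_i\}$ with $x_i$ uniform in $X$, and let $Y=\{i:z_i\ne0,\ z_i'=0\}$. The event $z_i'=0$ reveals nothing about $x_i$, so the hypothesis of Observation 4 holds. Each class belongs to $Y$ independently with probability $1/4$. For $\gamma\ge0$ we have $1-2^{-\gamma}\ge\min\{\gamma,1\}/2$, and thus
$$\mathbb E\big[2^{-\gamma|Y|}\big]=\Big(1-\frac{1-2^{-\gamma}}4\Big)^n\le2^{-\min\{\gamma,1\}\,n/8}.$$
Inequality (6) now gives
$$\log(C+1)\ge\min\{\gamma,1\}\,\frac n8-2q-1 .\tag{11}$$
It remains to choose $k$ and $u$.

**Proposition 2** *Fix $r\ge1$ and $0<\varepsilon<1$. There is $\delta>0$ such that, for every large $n$, some constraint data for MBKS have the following properties.*

*(i) There are $n+O(1)$ classes and $N\le W^\varepsilon$ items, and $n\ge W^\delta$. All $s_i$ and $a_i$ are zero, and no bound $b_i$ is binding.*

*(ii) Every $(r,q)$-conversion with $q\le\varepsilon n/32$ satisfies*
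$$S>W^{(1-\varepsilon)/r}\qquad\text{or}\qquad C\ge2^{\varepsilon n/20}.$$

**Proof:** Let $k$ be a large constant and $u=n^k$. Then $Q=\Theta(n^{k+r})$, $W=\Theta(n^{kr(k+r)})$ and $N=O(n^{k+1})$. This gives (i) when $k$ is large.

By (10), $|X|\ge n^{k(k-2)}/k$. If $S\le W^{(1-\varepsilon)/r}$, then, as $n$ grows,
$$1+\gamma\ge\frac{k(k-2)}{(1-\varepsilon)k(k+r)+k}-o(1).$$
The fraction tends to $1/(1-\varepsilon)>1+\varepsilon$ as $k$ grows. We can therefore fix $k$ so that $\gamma\ge\varepsilon$ for all large $n$. Then (11) gives $\log(C+1)\ge\varepsilon n/16-1$, which implies (ii). ∎

On these data, conversion (1) has size $O(W^{1+\varepsilon})$ and capacity $W$. For $r=1$, reducing the size to $W^{1-\varepsilon}$ already forces a capacity of $2^{\Omega(n)}$. Conversion (2) reaches size $O(N+n\log W)$ with capacity $2^{O(n\log n)}$.

## 3 Extensions to other class structures

### 3.1 Classes of binary digits

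In the cutting stock application of [9], a class holds the binary digits of an integer variable, with multiplicities $1,2,4,\dots$. If the profits are proportional to the multiplicities, the model is IKS and Proposition 1 applies. Branching on individual digits destroys this proportionality, and the answer then changes.

**Proposition 3** *Fix $r\ge1$. For every large $n$ there are constraint data for MBKS with $m_{ij}=2^{j-1}$ for all items, no binding class bound, $N=O(n\log^3n)$ and $\log W=O(\log^3n)$, for which every $(r,q)$-conversion with $q\le n/32$ satisfies*
$$S>n^{(\log n)/3}\qquad\text{or}\qquad C\ge2^{n/20}.$$
*In particular, such conversions cannot have both a size polynomial in $N$ and $\log W$ and a capacity polynomial in $N$ and $W$.*

**Proof:** Use the pattern of Section 2.3 with $u=1$ and $k=\lceil\log^2n\rceil$. By (10), $|X|\ge(2^k-1)/k$. If $S\le2^{k/3}$, then $\gamma\ge1$ for large $n$, and (11) gives $C\ge2^{n/20}$.

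The filler classes already have the required multiplicities. Those of a main class are distinct powers of two, the largest being $Q^{r(k-1)}$. Add the missing smaller powers as new items, and raise $b_i$ to the total multiplicity. When the new items have profit zero, the optimal value is unchanged. A conversion for the enlarged data therefore restricts to one for the original data. The bounds on $N$ and $\log W$ follow from $\log Q=O(\log n)$. ∎

### 3.2 Binding class bounds

The fans of Section 2.3 have two states, so they yield at most one bit of capacity per class. Class bounds allow fans of exponential size.

**Proposition 4** *Fix $r\ge1$ and $\beta\ge1$. For every large $n$ there are constraint data for MBKS with $\Theta(n)$ classes, $N=\Theta(n^3)$ and $\log W=\Theta(n\log n)$, for which every $(r,n)$-conversion with $S\le N^\beta$ satisfies*
$$\log C=\Omega\Big(\frac{n\log W}{\log^2N}\Big).$$

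**Proof:** We use a linear intersecting code [5]. Let $A$ be a uniformly random 0-1 matrix with $4n$ rows and $5n$ columns. Two given non-zero binary vectors with disjoint supports both satisfy $Ax\equiv0\pmod2$ with probability $2^{-8n}$. There are fewer than $3^{5n}<2^{8n}$ such pairs. So we can fix $A$ such that the code $\{x\in\{0,1\}^{5n}:Ax\equiv0 \pmod 2\}$ has no two non-zero words with disjoint supports. It has at least $2^n$ words.

Take $k=9n$ and $u=11n$, with no discounts and no setup cost. For each unit vector $\mathbf e\in\mathbb R^{5n}$, the pattern has an item of content $(\mathbf e,A\mathbf e)$. For each of the last $4n$ coordinates, it also has $3n$ items whose content is $2$ in that coordinate and $0$ elsewhere. The class bounds are
$$a=6n\sum_{j=5n}^{9n-1}Q^{rj},\qquad b=a+\sum_{j=0}^{5n-1}Q^{rj}.$$
Since $u<Q$, an open class meets these bounds exactly when the last $4n$ coordinates of its state all equal $6n$. Hence the non-zero states form the set
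$$X=\{(x,6n,\dots,6n):x\text{ is a codeword}\}.$$

For $z\in X$, let coordinate $j$ of $\tau_z(\xi)$ be $\xi_j$ if $z_j>0$, and $-\xi_j$ otherwise. Consider the midpoint for two codewords $x$ and $x'$. Their states have positive value there, so the state $0$ is not best. The best states come from the codewords $x''$ that agree with $x$ and $x'$ wherever these two agree. For such a word, the sums $x''+x$ and $x''+x'$ modulo 2 are codewords with disjoint supports. One of them is zero, so $x''\in\{x,x'\}$. Thus $X$ is a fan.

Apply Observation 4 with $\Phi_i=X$ for all $i$ and $Y=\{1,\dots,n\}$. We have $N=\Theta(n^3)$ and $\log W=\Theta(n\log n)$. If $S\le N^\beta$, then $\gamma=\Omega(n/\log n)$, and (6) gives
$$\log(C+1)\ge\gamma n-2n-1=\Omega(n^2/\log n),$$
which is the claimed bound. ∎

On these data, (2) gives $\log C=O(n\log W)$, so the bound is tight up to a factor $O(\log^2N)$. Propositions 2 to 4 also hold for the multiple-class integer model of [9], which contains MBKS.

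## 4 Conclusion

For classes with a single item, the pseudo-polynomial conversion used in [9] can be replaced by an exact conversion of polynomial size and capacity $(W+1)^{1+\varepsilon}$. For classes with several items, Assumptions 1 and 2, with $r$ fixed and $q$ a small fraction of $n$, exclude any conversion that has both polynomial size and polynomial capacity. Under these assumptions, both classical conversions are nearly optimal in the worst case: (1) in size when $r=1$ and the capacity is subexponential in $n$, and (2) in the bit length of the capacity when the size is polynomial.

These bounds concern reformulations rather than running times. The instances of Section 2.3 are easy to solve directly, by (4), so the loss comes entirely from passing through a multiple choice knapsack problem. This lends theoretical support to the direct approach of [9].

Three questions remain open. We do not know whether the exponent $1/r$ in Proposition 2 is best possible for $r\ge2$, or whether IKS has a conversion of nearly linear size and polynomial capacity. Our proofs also do not cover arbitrary polynomial-time reductions, which could, for example, write the digits of the prices into the weights.
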